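# Finite Coolness for Neural Probabilistic Logic Programs in Linear-Gaussian Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural probabilistic logic programs with continuous random variables are trained by replacing each comparison with a sigmoid, whose steepness is called the coolness. The guarantee given for DeepSeaProbLog concerns infinite coolness, and a union bound asks for a coolness proportional to the number $m$ of comparisons. We study linear inequalities over Gaussian variables, together with finite discrete variables independent of them. We bound the required coolness through the *alternation* $V$ of the query: the largest total change in its value when each comparison switches at most once. We give 1) a Nazarov-type inequality for arbitrary functions of comparisons, by which a normalised coolness of order $(V/\varepsilon)^2\log^{3/2}m$ gives bias $\varepsilon$ in the probability, with a similar bound for gradients, 2) programs showing that $(V/\varepsilon)^2$ is optimal in the worst case up to logarithmic factors, and 3) a lower bound of order $V/\varepsilon$ for the gradients of *every* Boolean formula with $V\ge2$, for suitably placed comparisons and $\varepsilon$ below a constant over $\log m$.

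## 1 Introduction

Neural probabilistic logic programming lets neural networks parametrise random variables about which a logic program reasons. DeepSeaProbLog (De Smet et al., 2023) brings continuous variables into this setting. They enter the logic through comparisons, and learning differentiates through these by turning their indicators into sigmoids.

The steepness of the sigmoids has to be chosen. Steep sigmoids give noisy gradients, while flat ones give the gradient of the wrong objective. De Smet et al. treat the limit in which this coolness is infinite, and they list the choice of an annealing scheme among the limitations of their method.

It is therefore natural to ask how much coolness a given query needs. Adding up the errors of $m$ comparisons gives a bias of order $m/\beta$ at coolness $\beta$. This bound ignores the logic, and grounding can make $m$ very large. Gaussian anti-concentration inequalities do much better for conjunctions and cardinality constraints, but a logic program can express any formula. For linear comparisons of Gaussian variables, we show that one combinatorial quantity, the alternation $V$, controls the bias of all formulae.

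We contribute (1) a Gaussian inequality for arbitrary functions of comparisons (Section 3), (2) bias bounds at finite coolness in which $m$ appears only logarithmically (Section 4), and (3) lower bounds (Section 6). The lower bounds show that the worst-case coolness for bias $\varepsilon$ is $(V/\varepsilon)^2$ up to logarithmic factors. For every individual Boolean formula with $V\ge 2$ and small $\varepsilon$, they place it between $V/\varepsilon$ and $(V/\varepsilon)^2$, again up to such factors.

## 2 DeepSeaProbLog concepts

Fix a ground program and a query atom $q$. Comparisons of random variables are called probabilistic comparison formulae (PCFs).

**Definition 2.1 (Linear-Gaussian query).** A query is *linear-Gaussian* if

- the continuous variables $x$ are jointly Gaussian with positive definite covariance,
- the discrete variables have finite ranges and are independent of $x$, and
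- the $m$ PCFs that mention $x$ have the form $g_i(x)>0$, with $g_i$ affine and non-constant.

The operators $<$, $\le$ and $\ge$ are covered by changing the sign of $g_i$ and ignoring null sets.

**Definition 2.2 (Skeleton).** For $s\in\{-1,1\}^m$, let $\varphi(s)$ be the probability of $q$ over the discrete variables when PCF $i$ is declared true exactly if $s_i=1$. We call $\varphi$ the *skeleton* of the query. It is *Boolean* if its values lie in $\{0,1\}$.

Queries without discrete variables have Boolean skeletons. Every function $\varphi:\{-1,1\}^m\to[0,1]$ is a skeleton, since one can write one rule and one probabilistic fact per assignment.

Knowledge compilation produces the multilinear polynomial that agrees with $\varphi$. Evaluating it on indicators gives $\mathrm{SP}(x)=\varphi(\operatorname{sign}g(x))$. Evaluating it on sigmoids $\sigma(t)=1/(1+e^{-t})$ with parameters $\beta_i>0$ gives

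$$
\mathrm{SP}_\beta(x)=\mathbb E\,\varphi(s),\qquad s_1,\dots,s_m\text{ independent},\quad \Pr(s_i=1)=\sigma(\beta_ig_i(x)). \tag{1}
$$

The true and relaxed probabilities are $P(q)=\mathbb E\,\mathrm{SP}(x)$ and $P_\beta(q)=\mathbb E\,\mathrm{SP}_\beta(x)$.

Rescaling $g_i$ changes the meaning of $\beta_i$, so we normalise. We say that the *coolness is at least* (or *at most*) $\beta$ if every product $\beta_i\cdot\operatorname{sd}(g_i(x))$ is at least (or at most) $\beta$.

Let $\lambda$ be a parameter on which the mean and covariance of $x$, and nothing else, depend smoothly. Write $I(\lambda)$ for its Fisher information and $x=r(u,\lambda)$ for a location-scale reparametrisation. The gradient estimate of DeepSeaProbLog averages $\partial_\lambda\mathrm{SP}_\beta(r(u,\lambda))$ over samples $u$, with the $\beta_i$ held fixed. Its expectation is $\partial_\lambda P_\beta(q)$, so its *gradient bias* is $|\partial_\lambda P_\beta(q)-\partial_\lambda P(q)|$.

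Throughout, $L=\log(2em)$, $\gamma$ is the standard normal density, and $c,C$ denote positive absolute constants.

## 3 Alternation

### 3.1 Sweeps

**Definition 3.1 (Alternation).** A *sweep* is a sequence $s^0,\dots,s^k$ in $\{-1,1\}^m$ in which each step flips one coordinate and no coordinate is flipped twice. The *alternation* of $\varphi:\{-1,1\}^m\to\mathbb R$ is

$$
V=V(\varphi)=\max_{\text{sweeps}}\ \sum_{i=0}^{k-1}|\varphi(s^{i+1})-\varphi(s^i)|.
$$

The alternation does not depend on the functions $g_i$ or on the distribution of $x$. Any two assignments lie on a common sweep, so $\max\varphi-\min\varphi\le V$.

**Example 3.1 (Few proofs).** A conjunction of literals holds on a contiguous part of any sweep. A disjunction of $k$ conjunctions therefore has $V\le2k$, whatever their lengths. Parity, in contrast, has $V=m$.

**Example 3.2 (Case distinctions).** Let the truth values of $j$ PCFs select one of $2^j$ conjunctions of other PCFs. A sweep changes the selection at most $j$ times, so $V\le j+2(j+1)$. Here the alternation is only logarithmic in the number of proofs.

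**Example 3.3 (Exceptions).** Suppose that a query fails whenever more than $k$ PCFs are false, and that its skeleton is otherwise arbitrary. Two assignments in its support differ in at most $2k$ places, so $V\le2k+2$.

### 3.2 A Gaussian inequality

Alternation limits the effect of moving all thresholds at once.

**Proposition 3.1 (Stability under threshold shifts).** *Let $Z$ be a centred Gaussian vector in $\mathbb R^m$ with unit variances and arbitrary correlations. For all $\varphi:\{-1,1\}^m\to\mathbb R$ and $\mu,\nu\in\mathbb R^m$,*

$$
\mathbb E\,\big|\varphi(\operatorname{sign}(\mu+Z))-\varphi(\operatorname{sign}(\nu+Z))\big|\ \le\ 6\,V(\varphi)\,L^{1/4}\,\|\mu-\nu\|_\infty^{1/2}.
$$

*Proof.* See Appendix A. ∎

The signs along a straight line form a sweep. Counting crossings along a random line therefore bounds the Gaussian surface area of the query, but only on average over dilations. A small dilation is itself a small shift of the thresholds. This gives a recursion that removes the average at the price of a square root. Section 6.2 shows that the square root is necessary.

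## 4 Inference and learning at finite coolness

### 4.1 Bias via alternation

**Proposition 4.1 (Bias at finite coolness).** *Consider a linear-Gaussian query with alternation $V>0$ and coolness at least $\beta$. Put $B=6VL^{3/4}/\sqrt\beta$. Then*

$$
|P_\beta(q)-P(q)|\le\mathbb E\,|\mathrm{SP}_\beta(x)-\mathrm{SP}(x)|\le B. \tag{2}
$$

*If $B\le1$, then*

$$
|\partial_\lambda P_\beta(q)-\partial_\lambda P(q)|\le eB\,(1+\log(1/B))\sqrt{I(\lambda)}. \tag{3}
$$

*Moreover, for every $u$,*

$$
|\partial_\lambda\mathrm{SP}_\beta(r(u,\lambda))|\le\frac V2\,\max_i\beta_i\,|\partial_\lambda g_i(r(u,\lambda))|. \tag{4}
$$

*Proof.* See Appendix B. ∎

### 4.2 Choosing the coolness

**Definition 4.1 (Critical coolness).** The *critical coolness* $\beta^*(\varphi,\varepsilon)$ is the infimum of all $\beta$ with the following property. Every linear-Gaussian query with skeleton $\varphi$, with $I(\lambda)\le1$ and with coolness at least $\beta$ has gradient bias at most $\varepsilon$.

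For $\varepsilon\le1/3$, Equation (3) gives

$$
\beta^*(\varphi,\varepsilon)\le C\,\frac{V^2}{\varepsilon^2}\,L^{3/2}\log^2\frac1\varepsilon. \tag{5}
$$

**The number of samples also depends only logarithmically on $m$.** Normalise each $g_i(x)$ to unit variance and set every $\beta_i$ to the value $\beta$ on the right of (5). Suppose that $I(\lambda)\le1$ and that each Gaussian variable $\partial_\lambda g_i(r(u,\lambda))$ has second moment at most one. By (4), a single gradient sample has second moment $O(V^2\beta^2L)$. Root mean squared error $2\varepsilon$ is then reached with a number of samples polynomial in $V$, $\log m$ and $1/\varepsilon$.

### 4.3 Limitations

Our upper bounds do not cover equality PCFs, non-linear PCFs or non-Gaussian continuous variables. They concern the derivative of (1), and we do not analyse straight-through variants of it. The lower bounds below use polynomially many PCFs, but their exponents are not optimised and we do not bound the number of rules. For Boolean skeletons, we do not determine the exact worst-case exponent of $V$. We show that it lies between $6/5$ and $2$.

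## 5 Related work

On the side of differentiable programming, the relaxation (1) and its reading as logistic noise come from Petersen et al. (2021). De Smet et al. (2023) study its gradient in the infinite coolness limit. Khajwal et al. (2023) and Wagner et al. (2024) prove uniform convergence of smoothed objectives and gradients for a fixed program, and the latter also bound the variance through the syntax of the program. Liu and Hong (2011) analyse kernel estimators for a fixed discontinuous payoff. Our question is how the necessary coolness grows with the formula, uniformly over the geometry of its comparisons.

On the side of Gaussian geometry, the closest result is the inequality of Nazarov (2003); see also Klivans et al. (2008) and Chernozhukov et al. (2017). It bounds the effect of raising all thresholds of a conjunction by $\eta$ by $\eta(\sqrt{2\log m}+2)$. Kozbur (2021) treats order statistics, and Qin et al. (2026) treat $k$-out-of-$m$ thresholds of halfspaces. Bounds that are linear in $\eta$, like those of Nazarov and Kozbur, are stronger than ours for small shifts within their families. For arbitrary formulae, the bounds known to us sum over comparisons or over conjunctions. In Example 3.2 this costs a factor $2^j$, where Proposition 3.1 costs a polynomial in $j$ and $\log m$.

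Several of our tools have precedents. Alternation along monotone chains goes back to Markov (1958), and Blais et al. (2015) use it to bound influences. Dinesh and Sarma (2020) minimise it over the starting point of the chain, whereas we maximise. Bounding surface area by counting crossings is Crofton's method, which Kane (2011) applied along Gaussian circles. A circle can cross a hyperplane twice, so we use lines and must then deal with dilations. Finally, the short chords of a thin shell that drive Section 6.2 also underlie the $d^{1/4}$ bounds on the Gaussian perimeter of convex sets (Ball, 1993; Nazarov, 2003).

## 6 Lower bounds

Section 6.1 shows that alternation matters for every Boolean formula. Section 6.2 shows that (5) is tight in the worst case, up to logarithms. Section 6.3 returns to programs without discrete variables. Some constructions repeat a comparison. The copies count as separate PCFs, as $x>0$ and $2x>0$ would.

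### 6.1 Every Boolean skeleton

**Proposition 6.1 (Linear lower bound).** *Let $\varphi$ be Boolean with $V\ge2$, and let $\beta\ge CVL$. There is a linear-Gaussian query with skeleton $\varphi$ and a single variable $x\sim\mathcal N(\lambda,1)$ whose gradient bias at $\lambda=0$ and coolness exactly $\beta$ is at least $V/(240\beta)$.*

*Proof.* See Appendix C. ∎

Together with (5), every Boolean skeleton with $V\ge2$ satisfies

$$
\frac{V}{240\,\varepsilon}\ \le\ \beta^*(\varphi,\varepsilon)\ \le\ C\,\frac{V^2}{\varepsilon^2}\,L^{3/2}\log^2\frac1\varepsilon\qquad(\varepsilon\le c/L).
$$

In particular, a family of Boolean formulae has critical coolness polynomial in $\log m$ and $1/\varepsilon$ if and only if its alternation is polynomial in $\log m$.

### 6.2 Quadratic coolness

**Proposition 6.2 (Quadratic lower bound).** *For every sufficiently large $K$, there is a linear-Gaussian query with $V\le K$ and $m\le K^C$ such that $P(q)\ge0.99$, while $P_\beta(q)\le0.01$ whenever the coolness is at most $cK^2/\log^5K$.*

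*Proof.* See Appendix D. ∎

The query tests whether its comparisons describe a point in a spherical shell of thickness $\tau$ that carries most of the Gaussian mass. With enough comparisons, the accepted part of any sweep must follow a straight line. A line stays in the shell for a length of about $\sqrt\tau$, and the acceptance probability changes at a rate of about $1/\tau$. The alternation is thus about $\tau^{-1/2}$. A relaxation somewhat wider than $\tau$, however, produces contradictory comparisons, which the query rejects.

**The bound transfers to gradients and to every accuracy.** Let $\varepsilon\le1/3$. Conjoin this query with a fact of probability $3\varepsilon$ and with a PCF $x_0>0$ on an independent variable $x_0\sim\mathcal N(\lambda,1)$. The alternation becomes at most $3\varepsilon(K+1)$. At $\lambda=0$ the true derivative is $3\varepsilon\gamma(0)P(q)$. The relaxed one is

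$$
3\varepsilon P_\beta(q)\,\mathbb E[\beta_0\sigma'(\beta_0x_0)]\le3\varepsilon\gamma(0)P_\beta(q).
$$

The gradient bias therefore exceeds $\varepsilon$. Now let $V_0\ge1$ with $V_0/\varepsilon$ large, and take $K=V_0/(3\varepsilon)-1$. We obtain a skeleton with alternation at most $V_0$, with $m\le(V_0/\varepsilon)^C$, and with

$$
\beta^*(\varphi,\varepsilon)\ge c\,\frac{(V_0/\varepsilon)^2}{\log^5(V_0/\varepsilon)}.
$$

This matches (5) up to a power of $\log(V_0/\varepsilon)$.

It also follows that the exponent $1/2$ in Proposition 3.1 cannot be raised, even at the price of any fixed power of $L$. With an exponent $\alpha>1/2$, the proof of (2) would bound the bias in Proposition 6.2 by $K^{1-2\alpha}$ times a power of $\log K$, which tends to zero.

### 6.3 Programs without discrete variables

Proposition 6.2 uses discrete variables to accept gradually. Without them, the required coolness can still be superlinear in $V$.

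**Proposition 6.3 (Superlinear Boolean lower bound).** *For every sufficiently large $K$, there is a linear-Gaussian query without discrete variables, with $V\le K$ and $m\le K^C$, such that $P(q)\ge0.99$, while $P_\beta(q)\le0.01$ whenever the coolness is at most $K^{6/5}/\log^2K$.*

*Proof.* See Appendix E. ∎

The power of $L$ in (5) is already needed for conjunctions.

**Example 6.1 (The factor $\log^{3/2}m$).** Let $x_1,\dots,x_n$ be independent standard normals. Choose $t\sim\sqrt{2\log n}$ such that $\Pr(\max_ix_i<t)=1/2$. Let $q$ be the conjunction of $n$ copies of each PCF $x_i<t$, so that $m=n^2$, $V=2$ and $P(q)=1/2$.

Suppose the coolness is at most $\beta=o(\log^{3/2}n)$ and put $a=\min\{1,(\log n)/(2\beta)\}$. Then $ta\to\infty$, and

$$
\Pr(x_i>t-a)\ge e^{ta-1/2}\Pr(x_i>t)\ge e^{ta-1/2}/(2n).
$$

So some $x_i$ exceeds $t-a$ with probability tending to one. In that case $\mathrm{SP}_\beta(x)\le\sigma(\beta a)^n\le(1+n^{-1/2})^{-n}$. Hence $P_\beta(q)\to0$. Conjoining $x_0>0$ turns this into a gradient bias bounded away from zero.

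## 7 Conclusion

For linear comparisons of Gaussian variables, the infinite coolness limit of DeepSeaProbLog can be replaced by an explicit finite value. This value is quadratic in the alternation of the query and polylogarithmic in the number of comparisons, and the quadratic dependence cannot be improved in general. For Boolean formulae, alternation determines the critical coolness up to polynomial factors. The exact exponent for Boolean formulae and the extension to other distributions remain open.

## A Proof of Proposition 3.1

Write $f(y)=\varphi(\operatorname{sign}y)$ and $\rho(\mu,\nu)=\mathbb E|f(\mu+Z)-f(\nu+Z)|$. The function $\rho$ satisfies the triangle inequality. Since $\max\varphi-\min\varphi\le V$, a union bound gives

$$
\rho(\mu,\nu)\le Vm\|\mu-\nu\|_\infty. \tag{6}
$$

We may assume that $Z$ has a density $p$. Otherwise, replace it by $\sqrt{1-\epsilon}\,Z+\sqrt\epsilon\,Z'$ with $Z'$ an independent standard Gaussian vector, and let $\epsilon\to0$. The signs converge almost surely.

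**Crossings.** Let $\Delta_i(y)$ be the absolute change of $\varphi$ when coordinate $i$ is switched between $-1$ and $1$ and the other coordinates have the signs of $y$. Define the weighted surface area

$$
S(\mu)=\sum_i\int_{\{y_i=0\}}\Delta_i(y)\,p(y-\mu)\,\mathrm dy_{-i}.
$$

Fix $a\in\mathbb R^m$. Almost surely, no two coordinates of $\mu+Z+ta$ vanish at the same $t$, so the signs along this line form a sweep. For $a_i\ne0$, parametrise $Z=y-\mu-ta$ by the crossing time $t$ and the crossing point $y\in\{y_i=0\}$. The Jacobian is $|a_i|$. The expected sum of the absolute jumps of $t\mapsto f(\mu+Z+ta)$ over an interval $U$ is therefore

$$
\int_U\sum_i|a_i|\int_{\{y_i=0\}}\Delta_i(y)\,p(y-\mu-ta)\,\mathrm dy_{-i}\,\mathrm dt, \tag{7}
$$

and this is at most $V$. Taking $a=\nu-\mu$ and $U=[0,1]$ gives

$$
\rho(\mu,\nu)\le\|\mu-\nu\|_\infty\int_0^1S(\mu+t(\nu-\mu))\,\mathrm dt. \tag{8}
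$$

**Averaging over dilations.** Now take $U=\mathbb R$ and let $a=Y$ be an independent copy of $Z$. Put $r_t=\sqrt{1+t^2}$. The vector $Z+tY$ has density $r_t^{-m}p(\cdot/r_t)$. Conditionally on this vector, $Y_i$ is normal with variance $r_t^{-2}$, so its expected absolute value is at least $\sqrt{2/\pi}/r_t$. Hence

$$
\mathbb E\big[|Y_i|\,p(z-tY)\big]\ge\sqrt{2/\pi}\;r_t^{-m-1}\,p(z/r_t).
$$

Insert this into the expectation of (7) and substitute $y=r_ty'$, which leaves $\Delta_i$ unchanged. We get $V\ge\sqrt{2/\pi}\int_{\mathbb R}r_t^{-2}S(\mu/r_t)\,\mathrm dt$. With $t=\tan\theta$, this reads

$$
\int_0^{\pi/2}S(\mu\cos\theta)\,\mathrm d\theta\le\sqrt{\pi/8}\;V\qquad\text{for every }\mu.
$$

Combining this with (8) yields

$$
\int_0^{\pi/2}\rho(\mu\cos\theta,\nu\cos\theta)\,\mathrm d\theta\le\sqrt{\pi/8}\;V\,\|\mu-\nu\|_\infty. \tag{9}
$$

**Removing the average.** Put $T=2\sqrt L$. For $0<\eta\le2T$, let $\omega(\eta)$ be the supremum of $\rho(\mu,\nu)$ over $\mu,\nu\in[-T,T]^m$ with $\|\mu-\nu\|_\infty\le\eta$. Let $\delta=\sqrt{\eta/(8T)}\le1/2$. For such $\mu,\nu$ and $0\le\theta\le\delta$, we have $\|\mu-\mu\cos\theta\|_\infty\le T\delta^2/2=\eta/16$, and likewise for $\nu$. Thus

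$$
\rho(\mu,\nu)\le\rho(\mu\cos\theta,\nu\cos\theta)+2\omega(\eta/16).
$$

Averaging over $\theta\in[0,\delta]$ and using (9) gives

$$
\omega(\eta)\le V\sqrt{\pi T\eta}+2\omega(\eta/16).
$$

By (6), $2^k\omega(\eta/16^k)\to0$. Iterating therefore gives $\omega(\eta)\le2V\sqrt{\pi T\eta}=2\sqrt{2\pi}\,VL^{1/4}\sqrt\eta$.

**Arbitrary means.** Let $\eta=\|\mu-\nu\|_\infty$. If $\eta\le m^{-2}$, the claim follows from (6). Otherwise, clip the coordinates of $\mu$ and $\nu$ to $[-T,T]$, which does not increase their distance. Clipping changes a sign in either vector with probability at most $2me^{-T^2/2}\le1/(14m)\le\sqrt\eta/14$. Since $2\sqrt{2\pi}+1/14<6$ and $L\ge1$, the claim follows. ∎

## B Proof of Proposition 4.1

Rescale so that each $g_i(x)$ has unit variance at the given $\lambda$, and hence $\beta_i\ge\beta$. Let $\xi_1,\dots,\xi_m$ be independent standard logistic variables. By (1),

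$$
\mathrm{SP}_\beta(x)=\mathbb E_\xi\,\varphi\big((\operatorname{sign}(g_i(x)+\xi_i/\beta_i))_i\big).
$$

Since $\Pr(|\xi_i|>t)\le2e^{-t}$, we have $\mathbb E\|\xi\|_\infty\le\int_0^\infty\min\{1,2me^{-t}\}\,\mathrm dt=L$. Apply Proposition 3.1 for fixed $\xi$, and then Jensen's inequality. This proves (2).

Let $h$ be the derivative in $\lambda$ of the log-density of $x$, and let $F=\mathrm{SP}_\beta-\mathrm{SP}$. As $|F|\le1$, we may differentiate the Gaussian density under the integral, so the gradient bias equals $|\mathbb E[Fh]|$. The score $h$ is a polynomial of degree at most two in $x$. For such polynomials, Gaussian hypercontractivity gives $\|h\|_k\le(k-1)\|h\|_2$ for all real $k\ge2$ (Janson, 1997, Chapter 5). By Hölder's inequality and (2),

$$
|\mathbb E[Fh]|\le B^{1-1/k}(k-1)\sqrt{I(\lambda)}.
$$

The choice $k=2+\log(1/B)$ proves (3).

For (4), fix $x$, put $p_i=\sigma(\beta_ig_i(x))$, and draw $s,s'$ independently as in (1). Let $D_i\varphi(s)$ be the value of $\varphi$ with $s_i=1$ minus its value with $s_i=-1$. Replacing the coordinates of $s$ by those of $s'$ one at a time traces a sweep, and each intermediate vector has the law of $s$. Hence $\sum_i2p_i(1-p_i)\,\mathbb E|D_i\varphi(s)|\le V$. The claim now follows from

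$$
\partial_\lambda\mathrm{SP}_\beta(r(u,\lambda))=\sum_ip_i(1-p_i)\,\mathbb E[D_i\varphi(s)]\;\beta_i\,\partial_\lambda g_i(r(u,\lambda)).\qquad∎
$$

## C Proof of Proposition 6.1

**Interacting pairs.** Take a sweep that attains $V$ and extend it until it has flipped every PCF. Identify each assignment with the set of PCFs on which it differs from the start of this sweep. The sweep contains $\lfloor V/2\rfloor$ consecutive segments with exactly two changes of value each.

If such a segment runs from $A$ to $A'$, then $\varphi(A)=\varphi(A')$, and $\varphi$ is not constant on the sets between $A$ and $A'$. Consider the integers

$$
D=\varphi(F\cup\{i,i'\})-\varphi(F\cup\{i\})-\varphi(F\cup\{i'\})+\varphi(F),
$$

where $A\subseteq F\subseteq A'$ and $i,i'\in A'\setminus F$ are distinct. If they all vanished, $\varphi$ would be affine between $A$ and $A'$. A non-constant affine Boolean function depends on exactly one coordinate, which contradicts $\varphi(A)=\varphi(A')$.

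Each segment thus supplies a triple with $D\ne0$. Keep $n$ triples $(F_j,i_j,i_j')$ whose values $D_j$ have the same sign, with $V/6\le n\le V/2$. The chain

$$
\emptyset\subseteq F_1\subset F_1\cup\{i_1,i_1'\}\subseteq F_2\subset\dots\subset F_n\cup\{i_n,i_n'\}\subseteq\{1,\dots,m\}
$$

splits the PCFs into $2n+1$ groups. Group $2j$ is $\{i_j,i_j'\}$, and the odd groups may be empty.

**Four placements.** Divide $[1/2,3/2]$ into $2n+1$ equal intervals with midpoints $c_1<\dots<c_{2n+1}$. PCF $i$ will be $\pm(x-t_i)>0$, oriented so that it differs from its starting value when $x>t_i$. For $(a,a')\in\{0,1\}^2$, put

$$
t_{i_j}=c_{2j}+a/\beta,\qquad t_{i_j'}=c_{2j}+a'/\beta,\qquad t_i=c_l\ \text{ for $i$ in an odd group $l$}.
$$

Let $\square$ denote the sum over these four placements with signs $(-1)^{a+a'}$. For almost every $x$,

$$
\square\,\mathrm{SP}(x)=\sum_jD_j\,\mathbb 1(c_{2j}<x<c_{2j}+1/\beta).
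$$

For the relaxation, let $c_l$ be the midpoint closest to $x$. All thresholds outside group $l$ are at distance at least $1/(6n)-1/\beta$ from $x$. Replacing their sigmoids by indicators changes $\mathrm{SP}_\beta(x)$ by at most $me^{1-\beta/(6n)}$. After this replacement, $\square\,\mathrm{SP}_\beta(x)$ is zero for odd $l$. For $l=2j$, multilinearity shows that it equals

$$
D_j\,\big(\sigma(v)-\sigma(v-1)\big)^2,\qquad v=\beta(x-c_{2j}).
$$

The difference $\sigma(v)-\sigma(v-1)$ lies in $[0,1/4]$ and has integral one, so its square has integral at most $1/4$.

The signed gradient bias at $\lambda=0$ is $b=\int(\mathrm{SP}_\beta-\mathrm{SP})(x)\,x\gamma(x)\,\mathrm dx$. We have $|x\gamma(x)|\le\gamma(1)$ everywhere, $x\gamma(x)\ge0.72\,\gamma(1)$ on $[1/2,3/2]$, and $\int|x|\gamma(x)\,\mathrm dx\le1$. Therefore

$$
|\square\,b|\ge(0.72-0.25)\frac{\gamma(1)}\beta\sum_j|D_j|-4me^{1-\beta/(6n)}\ge\frac{0.11\,n}\beta-4me^{1-\beta/(6n)}.
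$$

Since $\beta/n\ge CL$, the last term is at most $0.01\,n/\beta$ for large enough $C$. One of the four placements then has $|b|\ge n/(40\beta)\ge V/(240\beta)$. ∎

## D Proof of Proposition 6.2

Let $N$ be a sufficiently large integer and put

$$
\tau=\frac1N,\quad d=\lceil N^2\log N\rceil,\quad T=30\sqrt{\log N},\quad R=4\tau\log N,
$$

$$
\kappa=N^{-100},\quad n=N^{300},\quad J=N^2,\quad m=nJ.
$$

We write $|\cdot|$ for the Euclidean norm and $\operatorname{avg}$ for a uniform average. Let $x\sim\mathcal N(0,I_d/d)$. Call $x$ *typical* if $\big||x|^2-1\big|\le\tau/2$. By Chebyshev's inequality, this has probability at least $1-8/\log N$.

### D.1 Comparisons that force straight sweeps

Fix *directions* $a_1,\dots,a_n\in\mathbb R^d$ with the following properties.

- **(F1)** $\sqrt d/2\le|a_j|\le2\sqrt d$ for all $j$.
- **(F2)** $\|\operatorname{avg}_ja_ja_j^\top-I_d\|\le\kappa$ in operator norm.
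- **(F3)** For every intersection of at most three halfspaces, the fraction of directions inside it is within $\kappa/2$ of its standard Gaussian measure.

Independent standard Gaussian vectors have these properties with probability tending to one. For (F1), the failure probability is at most $2ne^{-cd}$. For (F2), the expected squared Frobenius norm of the difference is $d(d+1)/n$. For (F3), the sets form a class of VC dimension $O(d)$, so the expected largest deviation is $O(\sqrt{d\log n/n})$ (Vapnik and Chervonenkis, 1971).

Applying (F3) to slabs, and using $e^{-T^2/8}\le\kappa/2$, gives a fourth property.

- **(F4)** For every $v\in\mathbb R^d$, at most a fraction $\kappa$ of the directions have $|\langle a_j,v\rangle|>T|v|/2$.

The *thresholds* are the midpoints of $J$ equal subintervals of $[-T,T]$. Every interval of length $R$ inside $[-T,T]$ contains one. There is one PCF $\langle a_b,x\rangle>t_b$ for each pair $b$ of a direction and a threshold. Testing against a unit vector, (F1) and (F4) give, for all real weights $c_b$,

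$$
|\operatorname{avg}_bc_ba_b|\le T\operatorname{avg}_b|c_b|+2\kappa\sqrt d\,\max_b|c_b|. \tag{10}
$$

For an assignment $s$ and a point $y$, the *violation* of PCF $b$ is

$$
u_b(s,y)=s_b\,(t_b-\langle a_b,y\rangle).
$$

A direction is *exceptional* for $(s,y)$ if one of its $J$ PCFs has violation at least $R$. We say that $y$ *explains* $s$ if $\big||y|^2-1\big|\le3\tau$ and at most a fraction $12\tau^2$ of the directions are exceptional.

**Lemma D.1.** *(a) Let $s,s',s''$, not necessarily distinct, occur in this order on a sweep, and let $y,y',y''$ explain them. Then $\min\{|y'-y|,|y'-y''|\}\le5\sqrt R$.*

*(b) If $y,y'$ explain $s,s'$ and $|y-y'|\le5\sqrt R$, then $s$ and $s'$ differ in at most $2\sqrt R\,m$ places.*

*Proof.* (a) Let $p=(1-\theta)y+\theta y''$ be the point of the segment $[y,y'']$ nearest to $y'$, and let $\rho=|y'-p|$. We first show that $\rho\le6R$.

Suppose not, and put $e_1=(y'-p)/\rho$. The vectors $y'-y$ and $y'-y''$ have length at most $3$ and inner product at least $\rho$ with $e_1$. Both lie in the span of $e_1$ and some unit vector $e_2\perp e_1$. The set

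$$
\{a:\langle a,e_1\rangle\ge1,\ |\langle a,e_2\rangle|\le R\}
$$

has Gaussian measure at least $R/10$, which exceeds $2\kappa+36\tau^2$. By (F3) and (F4), it contains a direction $a_j$ with $|\langle a_j,y'\rangle|\le3T/4$ that is not exceptional for any of the three pairs.

Let $z,z',z''$ be the inner products of $a_j$ with $y,y',y''$. Both $z'-z$ and $z'-z''$ are at least $\rho-3R>3R$. Choose a PCF $b$ of this direction with $t_b\in[z'-2R,z'-R]$. Its three violations are less than $R$, which forces $(s_b,s_b',s_b'')=(-1,1,-1)$. This is impossible on a sweep.

Hence $\rho\le6R$ and $|p|^2\ge1-3\tau-13R$. It follows that

$$
|p-y|\,|p-y''|=(1-\theta)|y|^2+\theta|y''|^2-|p|^2\le6\tau+13R\le16R.
$$

So $y'$ is within $4\sqrt R+6R\le5\sqrt R$ of an endpoint.

(b) All but a fraction $24\tau^2+\kappa$ of the directions are not exceptional for either pair and satisfy $|\langle a_j,y-y'\rangle|\le\frac52T\sqrt R$. For such a direction, the thresholds at which $s$ and $s'$ differ lie in an interval of length $\frac52T\sqrt R+2R$. The overall fraction of differing PCFs is thus at most $\frac54\sqrt R+R/T+1/J+24\tau^2+\kappa\le2\sqrt R$. ∎

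### D.2 The query

Define the penalty $G(u)=1/(N^{-4}+e^{-Nu})$. It satisfies

$$
0<G(u)\le\min\{N^4,e^{Nu}\},\qquad0\le G'\le NG,\qquad|G''|\le N^2G,
$$

and $G(u)\ge N^4/2$ for $u\ge R$. Define a decoder, an energy and the skeleton by

$$
\hat x(s)=T\operatorname{avg}_bs_ba_b,\qquad\Phi(s,y)=\operatorname{avg}_bG(u_b(s,y))+N^2(|y|^2-1)^2,
$$

$$
H(s)=\Phi(s,\hat x(s)),\qquad\varphi(s)=\min\{1,\max\{0,5-H(s)\}\}.
$$

Call $s$ *low* if $H(s)\le6$. For a low $s$, we have $\big||\hat x(s)|^2-1\big|\le3\tau$, and at most a fraction $12N^{-4}$ of the PCFs have violation at least $R$ at $\hat x(s)$. At most a fraction $12N^{-4}J=12\tau^2$ of the directions are then exceptional. So $\hat x(s)$ explains every low $s$.

### D.3 The true and relaxed probabilities

Fix a typical $x$ and write $z_j=\langle a_j,x\rangle$. By (F4), all but a fraction $\kappa$ of the directions have $|z_j|\le3T/4$.

**The true assignment is accepted.** Let $s$ be the assignment at $x$. Then $\hat x(s)=\operatorname{avg}_j\hat z_ja_j$, where $\hat z_j=(T/J)\sum_t\operatorname{sign}(z_j-t)$ and the sum runs over the thresholds. If $|z_j|\le T$, then $|\hat z_j-z_j|\le T/J$. Otherwise $|\hat z_j-z_j|\le|z_j|\le4\sqrt d$. By (10) and (F2),

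$$
|\hat x(s)-x|\le T(T/J+4\kappa\sqrt d)+8\kappa d+2\kappa\le\tau/T.
$$

Thus $\big||\hat x(s)|^2-1\big|\le\tau$. As $u_b(s,x)\le0$ for all $b$, property (F4) gives $u_b(s,\hat x(s))\le\tau/2$ for all but a fraction $\kappa$ of the PCFs. Therefore $H(s)\le e^{1/2}+\kappa N^4+1<4$ and $\varphi(s)=1$. Hence $P(q)\to1$ as $N\to\infty$.

**The relaxed assignment is rejected.** Suppose the coolness is at most $1/(4R)$. By (F1), every $\beta_b$ is at most $1/(2R)$. Draw $s$ as in (1). For each direction with $|z_j|\le3T/4$, choose one threshold in $[z_j-2R,z_j-R]$ and one in $[z_j+R,z_j+2R]$. Each of these PCFs receives the wrong truth value with probability at least $\sigma(-1)>1/4$, independently of the others. By Chebyshev's inequality, with probability $1-O(1/n)$ both are wrong in at least $n/20$ directions.

When both are wrong, their violations at *any* point $y$ add up to the distance between their thresholds, which is at least $2R$. One of the two violations is thus at least $R$. This gives

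$$
H(s)\ge\frac{n}{20m}\cdot\frac{N^4}2=\frac{N^2}{40}>5,
$$

so $\varphi(s)=0$. Hence $P_\beta(q)\to0$, uniformly over the allowed coolness parameters.

### D.4 The alternation

Fix a sweep $s^0,s^1,\dots$. Let step $i$ lead from $s^i$ to $s^{i+1}$ by flipping PCF $b_i$, and put

$$
y_i=\hat x(s^i),\qquad w_i=\nabla_y\Phi(s^i,y_i).
$$

**Bounds for one step.** The decoder takes values in the ball of radius $2T\sqrt d$. On this ball, the bounds on $G$ and (F1) show that the gradient and Hessian of $\Phi$ in $y$ have norm at most $N^{10}$. Flipping one PCF at fixed $y$ changes $\Phi$ and $\nabla_y\Phi$ by at most $N^{10}/m$. Also, $y_{i+1}-y_i=\pm2Ta_{b_i}/m$ has length at most $N^2/m$. Consequently,

$$
|y_{i+1}-y_i|,\quad|w_{i+1}-w_i|,\quad|H(s^{i+1})-H(s^i)|\ \le\ N^{13}/m. \tag{11}
$$

Call a step *active* if it changes $\varphi$. One endpoint of an active step has $H<5$, so both endpoints are low by (11). At a low assignment, $\operatorname{avg}_bG'(u_b)\le6N$. For every active step, (10) therefore gives

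$$
|w_i|\le6TN+2\kappa\sqrt d\,N^5+12N|y_i|\le7TN. \tag{12}
$$

Since $\varphi$ is a $1$-Lipschitz function of $H$, it suffices to bound the sum of $|H(s^{i+1})-H(s^i)|$ over the active steps.

**Windows.** By Lemma D.1, every low assignment on the sweep is within $2\sqrt R\,m$ steps of the first or the last low assignment. There are thus at most $5\sqrt R\,m$ active steps. We can cover them by $O(T^3N\sqrt R)$ disjoint *windows*, each consisting of at most $m\tau/T^3$ consecutive steps. Trim each window so that it begins and ends with an active step, and discard those without one.

The first and last assignments $s^-,s^+$ of a window are then low. Put $y^\pm=\hat x(s^\pm)$. By (10), every step $i$ of the window satisfies

$$
|y_i-y^\pm|\le2\tau/T+4T\kappa\sqrt d\le3\tau/T. \tag{13}
$$

**Irregular steps.** Call an active step *regular* if, for both ends $y^\pm$ of its window,

$$
|\langle a_{b_i},y_i-y^\pm\rangle|\le2\tau\qquad\text{and}\qquad|\langle a_{b_i},w_i\rangle|\le4T^2N.
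$$

Property (F4) does not apply directly, because the vectors change with $i$. We therefore cut the windows into at most $2N^{20}$ pieces in total, each of at most $mN^{-20}$ steps.

Let $i_0$ be the first active step of a piece. By (F4), (12) and (13), all but $3\kappa m$ PCFs $b$ satisfy

$$
|\langle a_b,y_{i_0}-y^\pm\rangle|\le\tfrac32\tau\qquad\text{and}\qquad|\langle a_b,w_{i_0}\rangle|\le\tfrac72T^2N.
$$

By (11) and (F1), these inner products change by at most $N^{-5}$ within the piece. No PCF is flipped twice, so the piece contains at most $3\kappa m$ irregular active steps. By (11), all irregular active steps together contribute at most $2N^{20}\cdot3\kappa N^{13}\le1$.

**Regular steps.** Split a regular step into the flip of $b=b_i$ at the fixed point $y_i$, followed by the move from $y_i$ to $y_{i+1}$.

Since $b$ is flipped only once, $s^i_b=s^-_b$ and $s^{i+1}_b=s^+_b$. Regularity and the inequality $G(u+2\tau)\le e^2G(u)$ give

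$$
|\Phi(s^{i+1},y_i)-\Phi(s^i,y_i)|\le\frac{e^2}m\Big(G(u_b(s^-,y^-))+G(u_b(s^+,y^+))\Big).
$$

Over one window, these terms sum to at most $e^2(H(s^-)+H(s^+))\le12e^2$.

On the segment from $y_i$ to $y_{i+1}$, the gradient of $\Phi(s^{i+1},\cdot)$ is within $N^{13}/m$ of $w_i$. Hence

$$
|\Phi(s^{i+1},y_{i+1})-\Phi(s^{i+1},y_i)|\le\frac{2T}m\,|\langle a_b,w_i\rangle|+\frac{N^{15}}{m^2}\le\frac{9T^3N}m.
$$

Over all regular steps, these terms sum to at most $45T^3N\sqrt R$.

Adding the three contributions gives $V=O(T^3N\sqrt R)=O(\sqrt N\log^2N)$. Finally, choose $N=\lfloor c_0K^2/\log^4K\rfloor$ with a small absolute constant $c_0$. Then $V\le K$, $m=N^{302}\le K^{604}$ and $1/(4R)\ge cK^2/\log^5K$. ∎

## E Proof of Proposition 6.3

Keep the parameters, the variable $x$ and the PCFs of Appendix D.1. The coordinates $X_i=\sqrt d\,x_i$ are independent standard normals. Add two copies of each *grid PCF* $X_i>l\tau$, for $1\le i\le d$ and integers $|l|\le N^3$.

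For each centre $y$ of a bounded grid cell with $\big||y|^2-1\big|\le3\tau$, write one rule for $q$. Its body requires the following PCFs to have the truth values they have at $y$:

- all grid PCFs, and
- all PCFs $b$ of Appendix D.1 with $|\langle a_b,y\rangle-t_b|\ge R$.

The bodies are mutually exclusive. If an assignment satisfies the body for $y$, then $y$ explains its restriction to the PCFs of Appendix D.1.

**The true probability.** Let $y$ be the centre of the cell of $x$, with the grid extended to all of $\mathbb R^d$. The coordinates of $y-x$ are independent, symmetric and bounded by $\tau/(2\sqrt d)$. By Hoeffding's inequality and (F1),

$$
\Pr\big(\exists j:|\langle a_j,y-x\rangle|\ge R\big)\le2n\,e^{-R^2/(2\tau^2)}=2n\,e^{-8\log^2N}\to0.
$$

If $x$ is typical, then $\big||y|^2-1\big|\le3\tau$. So the body for $y$ exists and holds with probability tending to one, and $P(q)\to1$.

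**The relaxed probability.** Suppose the coolness is at most $N^3$. With probability at least $c/N^2$, the variable $X_i$ lies within $N^{-3}$ of a grid threshold in $[-1,1]$. In (1), the two copies of that PCF are then each true with probability in $[1/4,3/4]$, so they disagree with probability at least $1/4$. These events are independent over $i$, and any disagreement falsifies every body. Hence $P_\beta(q)\le(1-c/(4N^2))^d\to0$.

**The alternation.** Suppose a sweep meets $M$ bodies, with centres $y_1,\dots,y_M$ in this order. Each body holds on a contiguous part of the sweep, so the query changes value at most $2M$ times.

Between the first and the $l$-th body, the sweep flips at least $l-1$ grid PCFs, each only once. The number of grid PCFs on which $y_1$ and $y_l$ differ is

$$
2\sqrt d\,\|y_l-y_1\|_1/\tau\le2d\,|y_l-y_1|/\tau.
$$

Thus $l-1\le2d|y_l-y_1|/\tau$, and likewise $M-l\le2d|y_M-y_l|/\tau$. Lemma D.1(a) now gives $\min\{l-1,M-l\}\le10d\sqrt R/\tau$ for every $l$. Therefore

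$$
V=O(d\sqrt R/\tau)=O(N^{5/2}\log^{3/2}N).
$$

Choose $N=\lfloor c_0K^{2/5}/\log^{3/5}K\rfloor$ with a small absolute constant $c_0$. For large $K$, we then have $V\le K$, polynomially many PCFs, and $N^3\ge K^{6/5}/\log^2K$. ∎
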